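# SHARP A PRIORI BOUNDS FOR THE POSITIVE STATES OF AN ELLIPTIC CONTROL SYSTEM WITH CRITICAL EXPONENT

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the Dirichlet problem for $-\Delta y=y^p+u$, $p=\frac{N+2}{N-2}$, in a smooth bounded domain of $\mathbb R^N$, $N\ge3$. For every $r>0$, the nonnegative $H_0^1$ solutions with controls $0\le u\le r$ form a bounded set in $L^q$ if and only if $q\le p+\frac1N$. For nonnegative controls in $L^s$, $s>N$, we find the corresponding exponent, and sharp bounds for the energy and the maximum. The extremal examples are layers of bubbles along the boundary. Without state constraints, every proper, convex, lower semicontinuous $L^2$ cost $G(y)+H(u)$ attains its infimum over these solutions with $0\le u\le r$ if and only if $N\le6$.

**Key words and phrases:** Critical exponent, multistate system, a priori bound, moving spheres, boundary layer.

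## 1 INTRODUCTION

The subject of this paper is the control system

$$\begin{cases}-\Delta y=y^p+u&\text{in }\Omega,\\ y=0&\text{on }\partial\Omega,\end{cases}\qquad p=\frac{N+2}{N-2},\tag{1.1}$$

on an arbitrary smooth bounded domain $\Omega\subset\mathbb R^N$, $N\ge3$. By a *state* for a control $u\ge0$ we mean any nonnegative weak solution $y\in H_0^1(\Omega)$.

Wang [1] takes controls from
$$B_r^+(0)=\{u\in L^\infty(\Omega)\mid 0\le u\le r\}$$
and minimizes $L(y,u)=G(y)+H(u)$ subject to $F(y)\in Q$. We need only the following part of his hypotheses.

$(\mathbf{H_L})$ Each of $G,H$ is a convex, lower semicontinuous function from $L^2(\Omega)$ to $(-\infty,+\infty]$, not identically $+\infty$.

$(\mathbf{H_F})$ $F$ maps $H_0^1(\Omega)$ continuously into a Banach space, of which $Q$ is a closed subset.

In [1], $r$ is small and only the minimal state is admitted. The analysis there rests on $H_0^1$ estimates for that state. However, a small nonzero control has at least two states (Tarantello [2]). We ask which estimates survive when both restrictions are removed. For any $r>0$, put

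$$A=\{(y,u)\mid u\in B_r^+(0),\ y\text{ is a state for }u\},\qquad A_{ad}=\{(y,u)\in A\mid F(y)\in Q\},$$

and consider

$$(\mathbf P)\qquad\text{minimize }L\text{ on }A_{ad}.$$

No uniform $H_0^1$ bound survives: the energy can tend to infinity while $u\to0$ with all its derivatives. What remains is exactly a bound in $L^{p+1/N}$ (Theorem 6.1). In particular, the states stay bounded in $L^2$, the space on which the cost is defined, precisely when $N\le6$. Theorem 6.2 draws the consequences for (P).

More precisely, let $d(x)=\operatorname{dist}(x,\partial\Omega)$ and
$$h=\int_\Omega(y^p+u)\,d\;dx.\tag{1.2}$$
Every nonzero pair in $A$ satisfies, with $C=C(\Omega)$,

$$\int_\Omega y^{p+\frac1N}\le C(1+r)^{\frac{N-1}N},\qquad \int_\Omega|\nabla y|^2+h\max_\Omega y\le C\Big(1+\frac rh\Big)^{N-1}.$$

Theorem 4.1 gives such bounds for all nonnegative controls in $L^s$, $N<s\le\infty$, and Theorem 5.2 shows that they are sharp. The bound for the maximum has no analogue when $s\le N$. We do not determine the best $L^q$ exponent in that range.

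For $u=0$, the relevant estimates are Schoen's Harnack inequality (cf. [3]) and the boundary estimate of de Figueiredo, Lions and Nussbaum [4]. Concentrating solutions of (1.1) for small multiples of a fixed forcing term were constructed by Rey [5] and by Clapp, del Pino and Musso [6]. Druet and Laurain [7] studied, without an energy bound, the stability of the Pohozaev obstruction under perturbations of a linear term in dimension three. For control problems with several states, see [8] and [9]. The existence theorem of [9] requires the derivative of the nonlinearity to be bounded below, which excludes $-y^p$. To my knowledge, neither the exponent $p+\frac1N$ nor the sharp rates above have appeared before.

## 2 THE POSITIVE SOLUTIONS

Write $\kappa=\frac{N-2}2$, so that $p-1=2/\kappa$ and $p+1=N/\kappa$. Let $\nu$ be the inner unit normal.

In §§2–4 we assume that $N<s\le\infty$, that $0\le u\in L^s(\Omega)$, and that $y\not\equiv0$ is a state for $u$. We extend $u$ by zero and set $1/\infty=0$. Constants $c,C>0$ depend only on $\Omega$ and $s$. By the Brezis–Kato theorem [10] and elliptic regularity, $y\in W^{2,k}(\Omega)$ for some $k>N$. Hence $y\in C^1(\overline\Omega)$.

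Fix $t_0\in(0,1]$ so small that the following hold.

- The map $(\xi,t)\mapsto\xi+t\nu(\xi)$ gives regular normal coordinates on $\{d\le t_0\}$.
- $\Omega$ has exterior tangent balls of radius $t_0$.
- In coordinates with origin $\xi\in\partial\Omega$ and $\nu(\xi)=e_N$, the set $\Omega\cap B_{100t_0}$ is the part of that ball above a graph of slope at most $1/100$.

Let $K$ be the Dirichlet Green function, normalized to have the singularity $|x-x'|^{2-N}$. We use the following estimate of Widman [11] and Zhao [12].

**Theorem A.** *$K(x,x')$ lies between two positive constant multiples of*
$$\frac{d(x)\,d(x')}{|x-x'|^{N-2}\,\big(|x-x'|+d(x)+d(x')\big)^2}.$$

In particular $K(x,x')\le Cd(x')|x-x'|^{1-N}$. The conjugate exponent $s'$ is less than $N/(N-1)$, so Green's formula and Minkowski's inequality give
$$\|y\|_{L^{s'}}\le Ch.\tag{2.1}$$

If $y\ge a>0$ on a ball $B_R\subset\Omega$, then $-\Delta y\ge a^{p-1}y$ there. Thus $a^{p-1}$ is at most the first Dirichlet eigenvalue of $B_R$, that is,
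$$a\le C(N)R^{-\kappa}.\tag{2.2}$$

Put $\mu=y^p+u$. For $\xi\in\partial\Omega$ and $0<t\le\operatorname{diam}\Omega$, define
$$P(\xi,t)=\int_\Omega\frac{d(x')\,\mu(x')}{(t+|x'-\xi|)^N}\,dx'.$$
This quantity is continuous and decreasing in $t$. It measures the slope of $y$ near $\xi$ at scale $t$.

**Lemma 2.1** *With $P=P(\xi,t)$, we have*

*(a) $y\ge cPd$ in $\Omega\cap B_{50t}(\xi)$;*

*(b) $\int_{\Omega\cap B_{3t}(\xi)}y\le Ct^{N+1}P$ and $\int_{\Omega\cap B_{3t}(\xi)}\mu d\le Ct^NP$;*

*(c) $ch\le P\le t^{-N}h$;*

*(d) $t^{N-1}P\le Ct^\kappa$ for $t\le t_0$, and $h\le C$.*

**Proof:** For $x\in\Omega\cap B_{50t}(\xi)$ we have $|x-x'|+d(x)+d(x')\le100(t+|x'-\xi|)$. Theorem A then gives (a).

Next,
$$\int_{\Omega\cap B_{3t}(\xi)}K(x,x')\,dx\le\frac{Ct^{N+1}d(x')}{(t+|x'-\xi|)^N}.$$
To see this, use $K\le Cd(x')|x-x'|^{1-N}$ if $|x'-\xi|\le6t$, and $K\le Ctd(x')|x'-\xi|^{-N}$ otherwise. This proves the first half of (b). The second half and (c) follow from the definition of $P$.

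By (a), $y\ge ctP$ on $B_{t/2}(\xi+t\nu(\xi))$ when $t\le t_0$. So (2.2) gives the first part of (d). Taking $t=t_0$ and using (c), we get $h\le C$. ∎

By (a) and (c), $y>0$ in $\Omega$ and $\partial_\nu y>0$ on $\partial\Omega$.

## 3 MOVING SPHERES

This section contains one interior and one boundary estimate. Both use the method of moving spheres (cf. [3]). The idea of absorbing a perturbation into an auxiliary function is taken from Chen and Lin [13]. The use of inversions at a nonconvex boundary comes from [4].

Given a centre $z$ and $\lambda>0$, write $\rho=|x-z|$ and
$$x^\lambda=z+\frac{\lambda^2}{\rho^2}(x-z),\qquad w_\lambda(x)=\Big(\frac\lambda\rho\Big)^{N-2}y(x^\lambda)-y(x),\qquad\Gamma_\lambda(x)=\Big(\frac\lambda\rho\Big)^{N-2}-1.$$
We take $0<\lambda\le\ell$ in one of two situations.

**(I)** $\overline B_R(z)\subset\Omega$ and $\ell<R$. We set $D_\lambda=\{\lambda^2/R<\rho<\lambda\}$ and $E_\lambda=\overline D_\lambda$.

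**(B)** $z\notin\overline\Omega$. For each $x\in\overline\Omega\cap\overline B_\ell(z)$, the segment $(x,x^\ell]$ lies in $\Omega$, and $(x-z)\cdot\nu(x)>0$ if $x\in\partial\Omega$. We set $D_\lambda=\Omega\cap B_\lambda(z)$ and $E_\lambda=\overline\Omega\cap\overline B_\lambda(z)$.

**Lemma 3.1** *There is $C_0=C_0(N,s)$ with the following property. In situation (I) or (B), suppose that $b>0$ satisfies*
$$b\ge C_0\ell^{2-N/s}\|u\|_{L^s(B_\ell(z))},\qquad w_\lambda\ge2b\Gamma_\lambda\ \text{ on }\partial D_\lambda\ \text{ for all }\lambda\le\ell.$$
*Then $v=\rho^\kappa y$ satisfies $\partial_\rho v>0$ in $\Omega\cap B_\ell(z)\setminus\{z\}$.*

**Proof:** For $x\in E_\lambda$, let $\Phi(x,\lambda)$ be the mean of $\partial_\rho v$ over the segment $[x,x^\lambda]$. When $x^\lambda=x$, this means the value at $x$. The function $\Phi$ is continuous, and
$$\rho^\kappa w_\lambda(x)=v(x^\lambda)-v(x)=|x^\lambda-x|\,\Phi(x,\lambda).\tag{3.1}$$
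It suffices to show that the set $\{\Phi\le0\}$ is empty.

This set is compact. In case (B) that is clear. In case (I), $\partial_\rho v>0$ in a punctured ball about $z$, $v$ has a positive lower bound on the rest of $\overline B_R(z)$, and $v(x)\to0$ as $x\to z$. Hence $\Phi>0$ for $x$ near $z$, uniformly in $\lambda$, and compactness follows.

Suppose the set is nonempty, and choose $(x_*,\lambda)$ in it with $\lambda$ least. Each $x\in D_\lambda$ belongs to $D_{\lambda'}$ for all $\lambda'<\lambda$ close to $\lambda$. So $w_\lambda\ge0$ in $D_\lambda$. Because $p$ is critical, the Kelvin transform gives
$$-\Delta w_\lambda=(y+w_\lambda)^p-y^p+(\lambda/\rho)^{N+2}u(x^\lambda)-u\ge-u\quad\text{in }D_\lambda.$$

Let $-\Delta g=u$ in $B_\lambda(z)$, with $g=0$ on the sphere. The Green function of this ball is at most $C(N)(\lambda-\rho)|x-x'|^{1-N}$. Since $s>N$, Hölder's inequality gives
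$$g\le C_0\lambda^{1-N/s}\|u\|_{L^s(B_\lambda(z))}(\lambda-\rho)\le b\,\frac{\lambda-\rho}\lambda\le b\Gamma_\lambda.$$
The function $w_\lambda+g-2b\Gamma_\lambda$ is superharmonic in $D_\lambda$ and nonnegative on $\partial D_\lambda$. Therefore
$$w_\lambda\ge b\Gamma_\lambda\ge b\,\frac{\lambda-\rho}{\rho}\ge\frac b{2\lambda}|x^\lambda-x|\quad\text{in }D_\lambda.$$
By (3.1), $\Phi(\cdot,\lambda)\ge b\rho^\kappa/(2\lambda)>0$ on $\overline D_\lambda$.

Thus $x_*\in E_\lambda\setminus\overline D_\lambda$. This forces case (B), with $x_*\in\partial\Omega\cap\partial B_\lambda(z)$. At such a point $\Phi=\rho^\kappa\partial_\rho y>0$, a contradiction. ∎

For $u=0$, the next lemma reduces to Schoen's inequality. Set
$$\beta=\frac\kappa{2-N/s}<\kappa.$$

**Lemma 3.2** *Let $\overline B_R(x_0)\subset\Omega$. Suppose that $y\ge a>0$ in this ball and that $R^{2-N/s}\|u\|_{L^s(B_R(x_0))}\le\omega$, where $\omega>0$. Then*
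$$\sup_{B_{R/4}(x_0)}y\le\frac C{aR^{N-2}}\Big(1+\frac\omega a\Big)^\beta.$$

**Proof:** The argument is local, with constants depending only on $N$ and $s$. Replacing $y$ by $R^\kappa y(x_0+R\,\cdot)$, we may assume that the ball is $B_1$.

Let $\frac14\le R_1<R_2\le\frac12$ and $M_i=\sup_{B_{R_i}}y$. Put
$$\ell=\min\Big\{\frac{R_2-R_1}2,\ \frac12\Big(\frac a{2M_2}\Big)^{\frac1{N-2}},\ \Big(\frac a{4C_0\omega}\Big)^{\frac1{2-N/s}}\Big\}.$$
Given $x\in B_{R_1}$ and a unit vector $e$, set $z=x-\ell e/2$. Then $B_\ell(z)\subset B_{R_2}$, and we are in situation (I) with the ball $\overline B_{1/2}(z)\subset B_1$.

On the outer sphere of $D_\lambda$, both $w_\lambda$ and $\Gamma_\lambda$ vanish. On the inner sphere $\rho=2\lambda^2$,
$$w_\lambda\ge(2\lambda)^{2-N}a-M_2\ge\tfrac a2(2\lambda)^{2-N}\ge\tfrac a2\Gamma_\lambda.$$
Lemma 3.1 applies with $b=a/4$. It gives $y(x+\sigma e)\ge2^{-\kappa}y(x)$ for $0\le\sigma<\ell/2$. Since $e$ is arbitrary, (2.2) yields $y(x)\le C\ell^{-\kappa}$. Hence
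$$M_1\le C\big[(R_2-R_1)^{-\kappa}+(M_2/a)^{1/2}+(\omega/a)^\beta\big].$$
By Young's inequality,
$$M_1\le2^{-\kappa-1}M_2+C\big[(R_2-R_1)^{-\kappa}+a^{-1}+(\omega/a)^\beta\big].$$
Iterating along the radii $\frac12-2^{-j-2}$, $j\ge0$, we obtain
$$\sup_{B_{1/4}}y\le C\big[1+a^{-1}+(\omega/a)^\beta\big].$$
The lemma follows because $a\le C$ by (2.2). ∎

The boundary estimate says that $y$ cannot concentrate at a scale where its slope dominates the control.

**Lemma 3.3** *There is $\Lambda=\Lambda(\Omega,s)>0$ such that, if $\xi\in\partial\Omega$, $t\le t_0$ and*
$$P(\xi,t)\ge\Lambda t^{1-N/s}\|u\|_{L^s(B_{15t}(\xi))},$$
*then $y\le CtP(\xi,t)$ in $\Omega\cap B_{2t}(\xi)$.*

**Proof:** Take $\xi=0$ and $\nu(\xi)=e_N$, and write $P=P(\xi,t)$. Let $z\in B_t(-4te_N)$ and $\ell=10t$, so that $B_\ell(z)\subset B_{15t}$.

If $x\in\overline\Omega\cap\overline B_\ell(z)$, then $(x-z)\cdot e_N\ge5t/2$. Hence $x^\ell\in B_{45t}$, and the direction $e=(x-z)/\rho$ satisfies $e\cdot e_N\ge1/4$. The boundary has slope at most $1/100$, so
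$$d(x+\sigma e)\ge\sigma/5\quad\text{when }\sigma\ge0\text{ and }x+\sigma e\in B_{45t}.$$
We are therefore in situation (B).

On $\partial\Omega\cap B_\lambda(z)$, Lemma 2.1(a) gives
$$w_\lambda(x)\ge y(x^\lambda)\ge cP(\lambda-\rho).$$
Also $\Gamma_\lambda\le C(\lambda-\rho)/t$ there, because $5t/2\le\rho\le\lambda\le10t$. Thus $w_\lambda\ge2b\Gamma_\lambda$ on $\partial D_\lambda$, with $b=ctP$. For large $\Lambda$, the other hypothesis of Lemma 3.1 holds too.

Now fix $x\in\Omega\cap B_{2t}$. Then $|x-z|\le7t$, and Lemma 3.1 gives
$$y(x+\sigma e)\ge2^{-\kappa}y(x)\quad\text{for }0<\sigma<t.$$
As $z$ and $\sigma$ vary, the points $x+\sigma e$ fill a subset of $\Omega\cap B_{3t}$ of measure at least $ct^N$. Lemma 2.1(b) now gives $y(x)\le CtP$. ∎

## 4 A PRIORI BOUNDS

Define
$$\theta=\frac{N-1}{N-1/s},\qquad q_s=p+1-\theta=p+\frac{1-1/s}{N-1/s}.$$
Thus $q_\infty=p+\frac1N$.

**Theorem 4.1** *Let $N<s\le\infty$ and $r>0$. If $u\ge0$, $\|u\|_{L^s}\le r$ and $y\not\equiv0$ is a state for $u$, then, with $C=C(\Omega,s)$,*

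$$\int_\Omega y^{q_s}\le C(r+h)^\theta\le C(1+r)^\theta,\tag{4.1}$$

$$\int_\Omega|\nabla y|^2\le C\Big(1+\frac rh\Big)^{\frac{N-1}{1-1/s}},\tag{4.2}$$

$$\max_\Omega y\le\frac Ch\Big(1+\frac rh\Big)^{\frac{N-1}{1-N/s}}.\tag{4.3}$$

**Proof:** *Step 1: two majorants for the control.* At $\xi\in\partial\Omega$ we use numbers $f>0$ and $\gamma\in(0,1]$ such that
$$t^{1-N/s}\|u\|_{L^s(B_{15t}(\xi))}\le ft^\gamma\quad\text{for all }t>0.$$
The *first choice* is $f=r$, $\gamma=1-N/s$. The *second choice* is
$$f(\xi)=r+\sup_{t>0}t^{-(N-1)/s}\|u\|_{L^s(B_{15t}(\xi))},\qquad\gamma=1-1/s.$$
For the second choice,
$$\int_{\partial\Omega}f^k\le C_kr^k\quad\text{for }0<k<s.\tag{4.4}$$
This is clear if $s=\infty$. If $s<\infty$, the set where the supremum exceeds $\sigma$ is covered by balls $B_{15t}(\xi)$ with $t^{N-1}<\sigma^{-s}\int_{B_{15t}(\xi)}u^s$. By Vitali's covering lemma, its surface measure is at most $C(r/\sigma)^s$. This gives (4.4). In particular $f$ is finite almost everywhere.

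*Step 2: local estimates.* For $x\in\Omega$, let $t=d(x)$ and let $\xi$ be a nearest boundary point. Put $W_x=B_{t/8}(x)$ and
$$m(t)=t^{N-1}P(\xi,t),\qquad X(t)=\frac{ft^\gamma}{P(\xi,t)}.$$
Apply Lemma 3.2 with $R=t/2$, $a=ctP(\xi,t)$ and $\omega=ft^{1+\gamma}$. Together with Lemma 2.1(b), it shows that the inequalities
$$\sup_{W_x}y\le\frac{C(1+X(T))^\beta}{m(T)},\qquad t^{-N}\int_{W_x}y^p\le CT^{-N}m(T)\tag{4.5}$$
hold with $T=t$.

Close to the boundary we improve on this. The function $X$ is continuous, $X(t)t^{-\gamma}$ is increasing, and $X(0+)=0$. Let $\tau=\tau(\xi)$ be the largest number in $(0,t_0]$ with $X(\tau)\le1/\Lambda$. If $t\le\tau$, Lemma 3.3 at scale $\tau$ gives
$$\sup_{W_x}y\le C\tau^{2-N}m(\tau).$$
By Lemma 2.1(d), $m(\tau)\le C\tau^\kappa$. So on $W_x$ we have $y\le C/m(\tau)$ and $y^p\le C\tau^{-N}m(\tau)$.

Therefore (4.5) holds with
$$T=\max\{t,\tau\},$$
which is the meaning of $T$ from now on. For $\vartheta\in\{0,\theta\}$ it follows that
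$$I_\vartheta(x):=t^{-N}\int_{W_x}y^{p+1-\vartheta}\le CT^{-N}m(T)^\vartheta(1+X(T))^{\beta(1-\vartheta)}.\tag{4.6}$$

A point $x'$ belongs to $W_x$ whenever $|x-x'|<d(x')/9$. Fubini's theorem therefore gives
$$\int_\Omega y^{p+1-\vartheta}\le C\int_{\{d>t_0\}}I_\vartheta+C\int_{\partial\Omega}\int_0^{t_0}I_\vartheta(\xi+t\nu(\xi))\,dt\,d\xi.\tag{4.7}$$
Since $1-\theta\le1/N$ and $\beta<\kappa$, we have
$$\alpha:=\theta-\beta(1-\theta)>0,\qquad\beta<N-1.\tag{4.8}$$

If $d(x)>t_0$, use the first choice. Then $ch\le m\le Ch$ and $X\le Cr/h$. Hence
$$I_\theta(x)\le C(r+h)^\theta,\qquad I_0(x)+h\,y(x)\le C(1+r/h)^\beta.$$
These bounds suffice in that region. It remains to consider $t\le t_0$.

*Step 3: proof of (4.1).* Use the second choice. If $\tau=t_0$, then (4.6) gives $I_\theta\le Ch^\theta$.

If $\tau<t_0$, then $X(\tau)=1/\Lambda$, so $X(T)\ge\Lambda^{-1}(T/\tau)^\gamma$. Moreover $m(T)=fT^{N-1/s}/X(T)$ and $\theta(N-1/s)=N-1$. Thus (4.6) becomes
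$$I_\theta\le Cf^\theta T^{-1}X(T)^{-\alpha}\le Cf^\theta T^{-1}(\tau/T)^{\gamma\alpha}.$$
In both cases
$$\int_0^{t_0}I_\theta\,dt\le C(f^\theta+h^\theta),$$
with $C$ independent of $\tau$. Now (4.4), (4.7) and $h\le C$ give (4.1).

*Step 4: proof of (4.2) and (4.3).* For either choice, let $t_*=(1+f/h)^{-1/\gamma}\le1$. Since $P\ge ch$, we have $X(t)\le C(t/t_*)^\gamma$. Consequently
$$T\ge\tau\ge ct_*,\qquad1+X(T)\le C(T/t_*)^\gamma,\qquad m(T)\ge chT^{N-1}.$$
From (4.5), (4.6) and $\beta\gamma<N-1$ we obtain
$$h\,y(x)\le CT^{1-N}(T/t_*)^{\beta\gamma}\le Ct_*^{1-N},$$
$$\int_0^{t_0}I_0\,dt\le C\tau^{1-N}(\tau/t_*)^{\beta\gamma}\le Ct_*^{1-N}.$$

With the first choice, the first line is (4.3).

With the second choice, integrate the second line over $\partial\Omega$. The exponent $k=(N-1)/(1-1/s)$ is less than $s$ because $s>N$. So (4.4) and (4.7) give
$$\int_\Omega y^{p+1}\le C(1+r/h)^k.$$
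Finally, $\int|\nabla y|^2=\int y^{p+1}+\int uy$. By (2.1) and $h\le C$, the last term is at most $Crh\le Cr/h$. This proves (4.2). ∎

**Corollary 4.1** *Fix $u_0\in L^s(\Omega)$ with $s>N$, $u_0\ge0$ and $u_0\not\equiv0$. The states for the controls $\varepsilon u_0$, $\varepsilon>0$, have uniformly bounded energy, and $\varepsilon\max y$ is uniformly bounded.*

**Proof:** Take $r=\varepsilon\|u_0\|_{L^s}$ and use $h\ge\varepsilon\int u_0d$. ∎

## 5 A BOUNDARY LAYER OF BUBBLES

We construct the state first and read off the control afterwards. This order of work is familiar from examples in the prescribed scalar curvature problem (cf. [14]). Here the control must be nonnegative and small even inside the bubbles. We arrange this by taking a smoothed minimum of two exact local solutions.

**Theorem 5.1** *There are $\varepsilon_0,t_1,c_0>0$, depending only on $\Omega$, with the following property. Let $0<\varepsilon\le\varepsilon_0$ and $0<t\le t_1$. Let $n$ be an integer with $1\le n\le c_0t^{1-N}$, and put $m=\varepsilon t^{N-1}$. Then there are a control $0\le u\in C_c^\infty(\Omega)$ and a positive state $y$ for it such that*

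*(i) $c\varepsilon\le\int_\Omega ud\le h\le C\varepsilon$;*

*(ii) $\|u\|_{L^s}\le C\varepsilon(1+n^{1/s}t^{N/s-1})$ for $1\le s\le\infty$, and $\|u\|_{C^k}\le C_k\varepsilon t^{-k-1}$ for every $k\ge0$;*

*(iii) $\max y\ge c/m$, and $\int_\Omega y^q\ge c_q\,n\,m^{p+1-q}$ for $1\le q<\infty$.*

**Proof:** *Step 1: the centres.* Let $J\ge10$ and $Jt\le t_0$. If $n\le c(Jt)^{1-N}$, we can choose points $x_1,\dots,x_n$ on the surface $\{d=t\}$ at mutual distances at least $Jt$. In $B_j=B_{t/2}(x_j)$, write $\rho=|x-x_j|/t$.

The domain $\Omega$ contains $B_t(x_j)$. It is contained in the complement of the exterior ball of radius $t$ tangent at the boundary point nearest to $x_j$. Comparing Green functions and scaling, we get
$$\rho^{2-N}-1\le t^{N-2}K(x,x_j)\le\rho^{2-N}-c_1\quad\text{on }\overline B_j,$$
where $c_1=c_1(N)\in(0,1)$.

At most $C2^{k(N-1)}$ centres lie within distance $2^kJt$ of $x_j$. By Theorem A, on $\overline B_j$,
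$$\sum_{i\ne j}K(x,x_i)\le C\sum_{i\ne j}\frac{t^2}{|x_i-x_j|^N}\le CJ^{-N}t^{2-N}.$$
Fix $J$ with $CJ^{-N}\le c_1/2$. This also fixes $c_0$. The sum $S=\sum_iK(\cdot,x_i)$ then satisfies
$$\rho^{2-N}-1\le t^{N-2}S\le\rho^{2-N}-c_1/2\quad\text{on }\overline B_j.\tag{5.1}$$

*Step 2: the outer solution.* Let $-\Delta\zeta=1$ with zero boundary values, so that $cd\le\zeta\le C_1d$. Choose $\eta\in(0,1)$ and then $\rho_0\in(0,\frac14)$ such that
$$\eta(3^{N-2}+3C_1)\le c_1/4,\qquad\eta\rho_0^{2-N}\ge3.$$
Fix $\psi\in C_c^\infty(\Omega)$ with $0\le\psi\le1$ and $\psi\not\equiv0$. Take $t_1\le t_0/J$ so small that $\psi=0$ on $\{d\le2t_1\}$.

Let $\chi$ be the indicator function of $\Omega\setminus\bigcup_jB_{\rho_0t/2}(x_j)$, and put $a=mt^{2-N}=\varepsilon t$. By (5.1) and the maximum principle, $mS\le Ca$ where $\chi=1$. Consider
$$-\Delta\varphi=\eta\varepsilon\psi+\chi\big((1+\eta)mS+\varphi\big)^p,\qquad\varphi|_{\partial\Omega}=0.$$
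Zero is a subsolution. The function $2\eta\varepsilon\zeta$ is a supersolution once $(C\varepsilon)^p\le\eta\varepsilon$, which holds for small $\varepsilon_0$. Monotone iteration gives a solution with $0\le\varphi\le2\eta\varepsilon\zeta$.

Set $v=(1+\eta)mS+\varphi$. Then $-\Delta v=v^p+\eta\varepsilon\psi$ in the interior of $\{\chi=1\}$. On $B_j$ we have $\varphi\le3\eta C_1a$. So (5.1) gives $v\ge a$ on $B_j$, and
$$\frac va\le\rho^{2-N}-\frac{c_1}4\quad\Big(\frac13\le\rho\le\frac12\Big),\qquad\frac va\ge\rho^{2-N}+1\quad(0<\rho\le\rho_0).\tag{5.2}$$

*Step 3: the bubbles.* Define $\delta$ by $m=(N(N-2))^{\kappa/2}\delta^\kappa$. The function
$$U_j=\frac m{(\delta^2+|x-x_j|^2)^\kappa}=\frac a{(\rho^2+\delta^2/t^2)^\kappa}$$
solves $-\Delta U_j=U_j^p$. We have $(\delta/t)^\kappa=c\varepsilon t^{N/2}$. After reducing $\varepsilon_0$, we may therefore assume that $\delta\le\rho_0t$, and that $U_j/a\ge\rho^{2-N}-c_1/8$ for $\frac13\le\rho\le\frac12$. In particular $U_j\ge a$ on $B_j$.

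By (5.2), the function $Z=(v-U_j)/a$ satisfies $Z\le-c_1/8$ for $\frac13\le\rho\le\frac12$, and $Z\ge1$ for $\rho\le\rho_0$.

Let $\phi$ be the mollification of $\sigma\mapsto\min\{\sigma,0\}$ by an even nonnegative kernel supported in $[-c_1/8,c_1/8]$. Then $0\le\phi'\le1$ and $\phi''\le0$, and $\phi(\sigma)=\min\{\sigma,0\}$ for $|\sigma|\ge c_1/8$. Define
$$y=\begin{cases}U_j+a\phi(Z)&\text{in }B_j,\\ v&\text{outside }\bigcup_jB_j,\end{cases}\qquad u=-\Delta y-y^p.$$
In $B_j$ we have $y=U_j$ for $\rho\le\rho_0$ and $y=v$ for $\rho\ge\frac13$. Also
$$\tfrac78a\le y\le\min\{U_j,v\}\quad\text{in }B_j.$$
Hence $y$ is positive and smooth in $\Omega$, and it belongs to $H_0^1(\Omega)$.

*Step 4: the control.* Outside the annuli $\{\rho_0\le\rho\le\frac13\}$ we have $u=\eta\varepsilon\psi$. In particular, $u=0$ in the cores of the bubbles. In each annulus,
$$-\Delta y=(1-\phi')U_j^p+\phi'v^p-a\phi''|\nabla Z|^2\ge\min\{U_j,v\}^p\ge y^p.$$
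Thus $0\le u\in C_c^\infty(\Omega)$.

In the variable $(x-x_j)/t$, the function $\tilde v=v/a$ solves
$$-\Delta\tilde v=a^{p-1}t^2\tilde v^p,\qquad1\le\tilde v\le C,\qquad\text{for }\rho_0/2<\rho<1/2.$$
By interior estimates, all its derivatives are uniformly bounded on $\{\rho_0\le\rho\le\frac13\}$. The same holds for $U_j/a$, hence for $y/a$ and $t^2u/a$. So $|D^ku|\le C_k\varepsilon t^{-k-1}$ on the annuli. Their total volume is at most $Cnt^N$, and (ii) follows.

The lower bound in (i) holds because $u\ge\eta\varepsilon\psi$. For the upper bound, note that $\int K(x,x_j)\,dx\le C\zeta(x_j)\le Ct$. Therefore
$$h\le C\int(-\Delta y)\zeta=C\int y\le C\int v\le C(nmt+\varepsilon)\le C\varepsilon.$$

Finally, $y=U_j\ge c\delta^{-\kappa}$ on each ball $B_\delta(x_j)$. Since $\delta^{N-\kappa q}=c_qm^{p+1-q}$, we obtain (iii). ∎

**Theorem 5.2** *Fix $r>0$ and $N<s\le\infty$. For each of the following statements there is a sequence of controls $0\le u\in C_c^\infty(\Omega)$, with positive states $y$, that satisfies it.*

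*(a) $\|u\|_{L^s}\le r$, $h\to0$, $\|y\|_{L^q}\to\infty$ for every $q>q_s$, and*
$$\int y^{q_s}\ge cr^\theta,\qquad\int|\nabla y|^2\ge c\,(r/h)^{\frac{N-1}{1-1/s}}.$$

*(b) $\|u\|_{L^s}\le r$, $h\to0$ and $\max y\ge ch^{-1}(r/h)^{\frac{N-1}{1-N/s}}$.*

*(c) $\|u\|_{L^N}\le r$, $\int ud$ stays bounded away from zero, and $\max y\to\infty$.*

*(d) $u\to0$ in $C^k(\overline\Omega)$ for every $k$, and $\int|\nabla y|^2\to\infty$.*

**Proof:** Let $t\to0$ in Theorem 5.1. Note that $\int|\nabla y|^2\ge\int y^{p+1}\ge cn$.

For (a), take $n=\lfloor c_0t^{1-N}\rfloor$ and $\varepsilon=c'rt^{1-1/s}$. Choose $c'$ small enough that (ii) gives $\|u\|_{L^s}\le r$. Then $m=c'rt^{N-1/s}\to0$, and $h$ is comparable to $rt^{1-1/s}$. Hence
$$\int y^q\ge c_qr^\theta m^{q_s-q},\qquad n\ge c\,(r/h)^{\frac{N-1}{1-1/s}}.$$

For (b), take $n=1$ and $\varepsilon=c'rt^{1-N/s}$, and use $\max y\ge c/(\varepsilon t^{N-1})$.

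For (c), take $n=1$ and fix $\varepsilon=\min\{\varepsilon_0,c'r\}$.

For (d), take $n=\lfloor c_0t^{1-N}\rfloor$ and $\varepsilon=e^{-1/t}$. ∎

Thus all three estimates of Theorem 4.1 are attained up to constants, in every smooth bounded domain. Part (c) shows that a bound of the form (4.3) requires $s>N$.

## 6 EXISTENCE OF OPTIMAL PAIRS

We return to the control set $B_r^+(0)$, with any $r>0$, and to problem (P). For the zero pair we have $h=0$.

**Lemma 6.1** *Every sequence $(y_k,u_k)$ in $A$ has a subsequence along which $u_k\to u$ weakly-star in $L^\infty(\Omega)$ and one of the following holds:*

*(a) $y_k\to y$ in $C^1(\overline\Omega)$, and $(y,u)\in A$;*

*(b) $u=0$, and $y_k\to0$ in $L^1(\Omega)$.*

**Proof:** Since $h\le C$, we may assume that the controls converge weakly-star and that the numbers $h_k$ converge.

If $\lim h_k>0$, then (4.3) bounds $y_k$ in $L^\infty$. Elliptic estimates give a subsequence converging in $C^1(\overline\Omega)$, and we may pass to the limit in (1.1).

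If $h_k\to0$, then $\int u_kd\to0$, so $u=0$. By (2.1), $y_k\to0$ in $L^1$. ∎

**Theorem 6.1** *Let $1\le q\le\infty$. The set of states occurring in $A$ is bounded in $L^q(\Omega)$ if and only if $q\le p+\frac1N$. It is compact in $L^q(\Omega)$ if and only if $q<p+\frac1N$.*

**Proof:** The statement on boundedness follows from (4.1) and Theorem 5.2(a), with $s=\infty$. For $q<p+\frac1N$, compactness follows from Lemma 6.1 and interpolation between $L^1$ and $L^{p+1/N}$.

The states in Theorem 5.2(a) tend to zero in $L^1$ by (2.1), while their $L^{p+1/N}$ norms stay bounded away from zero. So compactness fails at the endpoint. ∎

**Theorem 6.2** *(a) Assume $(H_L)$, $(H_F)$ and $F(0)\in Q$. If $N\le6$, then (P) has an optimal pair. The same holds in every dimension if the sublevel sets of $G$ are bounded in $L^2(\Omega)$.*

*(b) If $N\ge7$, there is $w\in L^2(\Omega)$ such that the cost $L(y,u)=\int_\Omega wy$ has infimum $-\infty$ on $A$.*

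**Proof:** The inequality $p+\frac1N\ge2$ is equivalent to $N^2-7N+2\le0$, that is, to $N\le6$.

(a) The pair $(0,0)$ is admissible, and there is nothing to prove if $L\equiv+\infty$ on $A_{ad}$. Otherwise take a minimizing sequence $(y_k,u_k)$.

If $N\le6$, Theorem 6.1 bounds $y_k$ in $L^2$. Under the alternative hypothesis the same bound holds, because $H$ has an affine minorant and is therefore bounded below on $B_r^+(0)$.

Apply Lemma 6.1. In its first case the limit pair is admissible by $(H_F)$. In its second case the limit is $(0,0)$. In both cases the convergence is weak in $L^2\times L^2$. By $(H_L)$, the cost is weakly lower semicontinuous, so the limit is optimal.

(b) By Theorem 6.1, the states are unbounded in $L^2$. The uniform boundedness principle gives $w\in L^2$ with $\sup_A|\int wy|=\infty$. Replace $w$ by $-w$ if necessary. ∎

The condition $F(0)\in Q$ cannot be omitted. Let $\Omega$ be a ball, and take $F(y)=\int|\nabla y|^2$, $Q=[1,\infty)$ and $L=\|u\|_{L^2}^2$. The infimum is zero by Theorem 5.2(d). It is not attained, because Pohozaev's identity leaves only $y=0$ when $u=0$.
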